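\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\setlist[enumerate]{label=(\alph*),leftmargin=2.4em}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{\bfseries The Exact Type-II Exponent of Test Supermartingales\\[3pt]
for Arbitrary Composite Hypotheses}
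\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Against a composite alternative a test supermartingale has to learn its bets
from the data. Learning theory controls the expected logarithmic return of a
learned bet, its e-power. The type-II error is decided by exponentially rare
samples, on which the learning itself may fail.

We prove that e-power nevertheless determines the type-II exponent, provided it
is known on a relative-entropy neighbourhood of the alternative. Let an arbitrary
learner of bounded e-variables have e-power $c(R)$ on i.i.d.\ data from $R$. One
explicit test supermartingale built from it satisfies
\[
  \E_Q\big[W_t^{-s}\big]\le
  \exp\Big(-t\inf_R\big\{\KL(R\|Q)+s\,c(R)_+\big\}+O\big(t^{4/5}\log^{2/5}t\big)\Big)
\]
for all laws $Q$ and tilts $s>0$. The remainder depends neither on $Q$ nor on the
sample space, and the bound extends to dominated dependent data.

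This identifies the optimal worst-case type-II exponent of test supermartingales
for every null and every alternative, with a strong converse. It is the
relative-entropy radius up to which the alternative can be enlarged while some
learner retains uniformly positive e-power. For randomisation nulls, which
include two-sample and model-X testing, it equals the optimal exponent of all
fixed-sample tests. For convex nulls in general it does not: we give one for
which a fixed-sample test has type-II error zero, while no test supermartingale
has worst-case power above its level at any horizon.
\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:intro}

Observations $X_1,X_2,\dots$ arrive one at a time, and before each of them a
bettor chooses an e-variable for the null hypothesis $\Hc_0$. The product $W_t$
of the first $t$ payoffs is a test supermartingale. By Ville's inequality,
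rejecting once $W_t>1/\alpha$ has level $\alpha$, however the bets were chosen.
The probability of failing to reject depends entirely on that choice.

Forr\'e \cite{For26a} bounds this probability through negative moments of the
wealth. For a fixed e-variable $E$ and an i.i.d.\ alternative $Q$, the relevant
quantity is the tilted exponent
\begin{equation}\label{eq:fixed}
  -\log\E_Q\big[E^{-s}\big]=\inf_R\big\{\KL(R\|Q)+s\,\E_R[\log E]\big\}.
\end{equation}
For a simple null $P_0$, its supremum over $E$ and $s$ is $\KL(P_0\|Q)$
\cite{For26b}. The bets that approach this value are built from $Q$. For a
composite alternative $\Hc_1$, \cite[\S6]{For26a} records the ceiling
$\inf_{Q\in\Hc_1}\KL(P_0\|Q)$ and leaves open what can be reached without knowing
$Q$. We answer that question, and allow the null to be arbitrary as well.

\subsection*{One inequality for learned bets}

A \emph{learner} $L$ turns $m$ training observations into a bounded e-variable.
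Write $c_L(R)$ for the expected log-payoff when the training observations and the
test observation are i.i.d.\ from $R$. Theorem~\ref{thm:master} says that the
right-hand side of \eqref{eq:fixed} remains achievable when $\E_R[\log E]$ is
replaced by $c_L(R)$, although $c_L$ is neither linear nor convex in $R$.

The obvious uses of the learner do not give this. Training once and freezing the
bet leaves a fixed probability of a bad training sample. Retraining on disjoint
batches and applying Hoeffding's inequality certifies the exponent
$c_L(Q)^2/(2(m+1)B^2)$, where $B$ bounds the log-payoffs. We instead average over
all ways of occasionally retraining on $m$ past observations. Then $m$ and $B$
enter only the remainder.

\subsection*{The composite ceiling}

Call a set of laws \emph{exploitable} if some learner has uniformly positive
e-power on it. This is a qualitative property: the training sample may be as
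large, and the e-power as small, as one likes. Theorem~\ref{thm:ceiling} shows
that the best worst-case type-II exponent of a test supermartingale is
\[
  r^{\ast}=\sup\Big\{r\ge0:\ \{R:\KL(R\|Q)\le r\text{ for some }Q\in\Hc_1\}
  \text{ is exploitable}\Big\}.
\]
This holds at every level, for the sequential and for the fixed-horizon error,
and a single test supermartingale attains it. Neither hypothesis needs to be
convex, compact or dominated.

Qualitative facts about learning therefore give exact exponents.
\begin{itemize}
\item The VC inequality gives the exponent $\log\frac1{1-\Delta^2}$ for
      two-sample testing at distance $\Delta$ over any VC class
      (Proposition~\ref{prp:vc}).
\item A hybrid argument shows that, for randomisation nulls, betting attains the
      exponent of the best fixed-sample test against every alternative
      (Theorem~\ref{thm:random}).
\item For any null, either betting never loses in the exponent, or there is an
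      alternative against which it loses everything
      (Theorem~\ref{thm:dichotomy}). The second case occurs for a convex null
      (Proposition~\ref{prp:gap}).
\end{itemize}

\subsection*{Relation to earlier work, and scope}

On a finite alphabet, relative-entropy neighbourhoods have been the standard route
to optimal exponents since Hoeffding \cite{Hoe65}. Adaptively varying hypotheses
on finite alphabets are treated in \cite{BHLP20,MSW22}, and general doubly
composite problems in \cite{Lam25}. On infinite alphabets the worst pairwise
exponent can be unattainable, already for a simple null \cite{MSW22}.

The closest assumption-free results are those of Ram and Ramdas \cite{RR26} and
Degenne and Serr\'e \cite{DS26}. They give a regularised Stein exponent, with a
strong converse, for an arbitrary i.i.d.\ hypothesis against a single law. After
exchanging the two hypotheses, this covers fixed-sample tests of a \emph{simple}
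null, and such tests can be run as martingales \cite{KvM25}. For composite nulls,
the growth-rate results of \cite{RR26} and the power-one characterisation of
\cite{Ram26} use e-processes or bets on blocks of observations. Betting on single
observations can be weaker, as is known for the non-convex i.i.d.\ null behind
exchangeability testing \cite{RRLK22}. To our knowledge its exponent has not been
determined for general hypotheses. Proposition~\ref{prp:gap} shows that it cannot
be read off from the fixed-sample exponent even for convex nulls.

Shekhar and Ramdas \cite{SR24} derive type-II exponents for learned bets from
regret bounds. Pathwise regret bounds fail for classes as simple as thresholds
\cite{Lit88}, and we assume none. Several ingredients of our proof are borrowed.
The strategy combines switching between experts \cite{HW98} with experts indexed
by subsamples \cite{LW86}. The analysis uses the conditioning argument known as
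correlation rounding \cite{RT12,JKR19}. Its rejection-sampling and coverage steps
are relatives of arguments from smoothed online learning \cite{HRS21,BRS24,Bla25}.
Those papers bound regret over a class of functions. Here the learner is a black
box, and the relative-entropy cost must be tracked with the exact constant.

Proofs are in Appendix~\ref{app:proofs}. Appendix~\ref{app:quoted} states the
classical results that they use.

\section{Setup and notation}
\label{sec:setup}

The sample space $\Xc$ is standard Borel, a \emph{law} is a probability measure,
and $X_1,X_2,\dots$ are the coordinates of $\Xc^{\N}$. For a law $Q$ on $\Xc$,
the symbols $\Prob_Q$ and $\E_Q$ refer to i.i.d.\ sampling from $Q$. The null
$\Hc_0$ and the alternative $\Hc_1$ are arbitrary nonempty sets of laws on $\Xc$.
We write $x_{<n}=(x_1,\dots,x_{n-1})$ and $a_+=\max\{a,0\}$.

\subsection{Betting against a composite null}

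\begin{definition}[Test supermartingale]\label{def:tsm}
An \emph{e-variable} is a measurable $E:\Xc\to[0,\infty)$ with $\int E\,dP\le1$
for all $P\in\Hc_0$. A \emph{test supermartingale} is a sequence of measurable
maps $W_n:\Xc^n\to[0,\infty)$ with $W_0=1$ and
\begin{equation}\label{eq:tsm}
  \int W_n(x_{<n},x)\,P(dx)\le W_{n-1}(x_{<n})
  \qquad\text{for all }n,\ x_{<n}\text{ and }P\in\Hc_0 .
\end{equation}
\end{definition}

Every product of e-variables chosen measurably from the past is of this form.

\begin{definition}[Rejection time and type-II errors]
For $\alpha\in(0,1)$ put $\tau_\alpha:=\inf\{t:W_t>1/\alpha\}$ and
\[
  \gamma_t(\alpha;W,Q):=\Prob_Q(W_t\le1/\alpha),\qquad
  \bar\gamma_t(\alpha;W,Q):=\Prob_Q(\tau_\alpha>t).
\]
\end{definition}

Clearly $\bar\gamma_t\le\gamma_t$. By Ville's inequality, $\tau_\alpha<\infty$ has
probability at most $\alpha$ under every process whose conditional laws lie in
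$\Hc_0$.

\begin{definition}[Drifting alternatives]\label{def:drift}
Let $\kappa\ge1$. A \emph{$\kappa$-family} is a nonempty set $\Cc$ of laws,
closed under arbitrary mixtures, for which there is a law $\mu$ with
$Q\le\kappa\mu$ for all $Q\in\Cc$. A law $\Prob$ on $\Xc^{\N}$ \emph{drifts in}
$\Cc$ if it is generated by Markov kernels with $Q_n(\cdot\mid x_{<n})\in\Cc$ for
all $n$ and $x_{<n}$.
\end{definition}

Every i.i.d.\ law $\Prob_Q$ is covered, with $\Cc=\{Q\}$, $\mu=Q$ and $\kappa=1$.
The bettor is never told $\Cc$, $\mu$ or $\kappa$.

\subsection{Learners}

\begin{definition}[Learner, e-power, tilted exponent]\label{def:learner}
A \emph{learner} of order $m\in\N$ and range $B\in(0,\infty)$ is a measurable map
$L:\Xc^m\times\Xc\to[e^{-B},e^{B}]$ such that $L(x_1,\dots,x_m;\cdot)$ is an
e-variable for all $x_1,\dots,x_m$. Its \emph{e-power} at a law $R$, and its
\emph{tilted exponent} at a law $Q$ and a tilt $s>0$, are
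\[
  c_L(R):=\E_R\big[\log L(X_1,\dots,X_m;X_{m+1})\big],\qquad
  \Lambda_s(L,Q):=\inf_R\big\{\KL(R\|Q)+s\,c_L(R)_+\big\}.
\]
\end{definition}

The positive part reflects the option of not betting. We have
$0\le\Lambda_s(L,Q)\le sB$, and $c_L\le0$ on $\Hc_0$ by Jensen's inequality. A
finite convex combination of learners is a learner, since surplus training points
can be ignored, and $c_L(R)$ is concave in $L$.

\section{The master principle for learned bets}
\label{sec:master}

\subsection{From a learner to a test supermartingale}

\begin{definition}[The retraining mixture]\label{def:mixture}
A \emph{schedule} is a sequence $(I_n)_{n\in\N}$ with
$I_n\in\{\emptyset\}\cup\{1,\dots,n-1\}^m$. Draw a schedule as follows. Put
$I_1=\emptyset$. At time $n\ge2$, keep $I_n=I_{n-1}$ with probability $1-1/n$, and
otherwise draw $I_n$ uniformly from its possible values. With the convention
$L(X_\emptyset;\cdot):=1$, the \emph{retraining mixture} is the average over
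schedules
\[
  W^L_t:=\E_{(I_n)}\Big[\prod_{n\le t}L(X_{I_n};X_n)\Big].
\]
\end{definition}

Each product satisfies \eqref{eq:tsm}, so $W^L$ is a test supermartingale. It
depends on nothing but $L$.

\begin{theorem}[Master principle for learned bets]\label{thm:master}
Let $L$ be a learner of order $m$ and range $B$, let $\Prob$ drift in a
$\kappa$-family $\Cc$, and let $t\ge2$. For $s>0$ put
\[
  \varepsilon_t(s):=360\,\big(s+\kappa e^{3sB}\big)
  \Big(\frac{m^2\log^2t}{t}\Big)^{1/5}.
\]
\begin{enumerate}
\item \emph{(Negative moments.)} For every $s>0$,
\begin{equation}\label{eq:master}
  \E_{\Prob}\big[(W^L_t)^{-s}\big]\le
  \exp\Big(-t\inf_{Q\in\Cc}\Lambda_s(L,Q)+t\,\varepsilon_t(s)\Big).
\end{equation}
\item \emph{(Type-II error.)} Let $r,\delta>0$, and suppose that $c_L(R)\ge\delta$
whenever $\KL(R\|Q)\le r$ for some $Q\in\Cc$. Then for every $\alpha\in(0,1)$,
\[
  \Prob\big(W^L_t\le1/\alpha\big)\le
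  \alpha^{-r/\delta}\exp\big(-tr+t\,\varepsilon_t(r/\delta)\big).
\]
\end{enumerate}
\end{theorem}

\begin{remark}[Reading the bound]
In (b) the exponent is the radius $r$. The size $\delta$ of the e-power affects
only the price of the level and the remainder. This is consistent with
\cite[Thm.~3.7]{For26b}, which shows that e-power at the true law alone guarantees
nothing.
\end{remark}

\begin{remark}[Why it holds]
A path on which the wealth stays low resembles, block by block, a sample from
some laws $R_1,R_2,\dots$, and it pays $\KL(R_j\|Q)$ per step in block $j$. To
earn $c_L(R_j)$ in that block we need a training sample from $R_j$ \emph{before}
the block starts. Where $R_j$ is dominated by the sum of its predecessors, the
past contains such a sample, and the mixture finds it at logarithmic cost. Where
it is not, the accumulated density at least doubles. A path can do that often
only by paying in relative entropy.
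\end{remark}

\begin{remark}[Countably many learners]\label{rem:countable}
Given learners $L_i$ of ranges $B_i$, take weights $w_i\propto2^{-i}e^{-iB_i}$
summing to one. Then $W:=\sum_iw_iW^{L_i}$ is finite and is a test
supermartingale. Since $W\ge w_iW^{L_i}$, it satisfies \eqref{eq:master} for every
$L_i$, up to the constant factor $w_i^{-s}$.
\end{remark}

\subsection{From a test supermartingale to a learner}

The opposite direction is an online-to-batch conversion.

\begin{lemma}[Extraction]\label{lem:extract}
Let $W$ be a test supermartingale, $t\in\N$ and $\alpha\in(0,1)$.
\begin{enumerate}
\item For $p\in(\alpha,1)$ let
$F_p(x):=x\log\frac p\alpha+(1-x)\log\frac{1-p}{1-\alpha}$, an increasing affine
function with $F_p(p)>0$. There is a learner with
$t\,c_L(R)\ge F_p\big(\Prob_R(\tau_\alpha\le t)\big)$ for all $R$.
\item There is a learner such that, for all $Q$, $R$ and $s>0$,
\[
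  t\big(\KL(R\|Q)+s\,c_L(R)\big)\ge
  -\log\big(\E_Q[W_t^{-s}]+\alpha^s\big)-s\log2 .
\]
\end{enumerate}
\end{lemma}

Together the two directions say exactly when one can do as well as an oracle that
knows $Q$ and picks the best bet from a given class.

\begin{corollary}[Learning the e-power is learning the exponent]\label{cor:oracle}
Let $\mathcal E$ be a nonempty set of e-variables with values in
$[e^{-B_0},e^{B_0}]$, where $B_0>0$, and put
$\lambda_s(Q):=\sup_{E\in\mathcal E}\big(-\log\E_Q[E^{-s}]\big)$. The following
are equivalent.
\begin{enumerate}[label=(\roman*)]
\item For every $\epsilon>0$ some learner satisfies
$c_L(R)\ge\sup_{E\in\mathcal E}\E_R[\log E]-\epsilon$ for all laws $R$.
\item Some test supermartingale satisfies, for every $s>0$,
$\E_Q[W_t^{-s}]\le\exp(-t\lambda_s(Q)+o(t))$ uniformly over all laws $Q$.
\end{enumerate}
\end{corollary}

\section{The composite ceiling}
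\label{sec:ceiling}

\begin{definition}[Exploitable sets and the radius]\label{def:radius}
A set $\mathcal K$ of laws is \emph{exploitable} if
$\inf_{R\in\mathcal K}c_L(R)>0$ for some learner $L$. Let $\Hc_1^r$ be the set of
laws $R$ with $\KL(R\|Q)\le r$ for some $Q\in\Hc_1$. With $\sup\emptyset:=0$, put
\[
  r^\ast:=\sup\{r\ge0:\Hc_1^r\text{ is exploitable}\},\qquad
  \Lambda_s^\ast:=\sup_L\inf_{Q\in\Hc_1}\Lambda_s(L,Q).
\]
Both take values in $[0,\infty]$.
\end{definition}

The classical strong converse applies the law of large numbers to
$\log\frac{dR}{dQ}$. That convergence is not uniform over $\Hc_1^r$. It becomes
uniform after averaging over geometrically spaced horizons.

\begin{lemma}[Uniform change of measure]\label{lem:uniform}
For $0\le r<r'<\infty$ there is a constant $M=M(r,r')<\infty$ with the following
property. Let $t_i\in\N$ satisfy $t_{i+1}\ge2t_i$, and let
$\psi_i:\Xc^{t_i}\to[0,1]$ be measurable with $\E_Q[\psi_i]\le e^{-t_ir'}$. Then
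$\sum_i\E_R[\psi_i]\le M$ whenever $\KL(R\|Q)\le r$.
\end{lemma}

\begin{theorem}[The exact exponent]\label{thm:ceiling}
For any $\Hc_0$ and $\Hc_1$ we have $r^\ast=\sup_{s>0}\Lambda_s^\ast$, and there is
one test supermartingale $W^\ast$ with the following properties. All infima are
over test supermartingales, which may depend on $t$, $s$ and $\alpha$.
\begin{enumerate}
\item \emph{(Every tilt.)} For every $s>0$,
\[
  \lim_{t\to\infty}-\frac1t\log\inf_W\sup_{Q\in\Hc_1}\E_Q[W_t^{-s}]
  =\lim_{t\to\infty}-\frac1t\log\sup_{Q\in\Hc_1}\E_Q[(W^\ast_t)^{-s}]
  =\Lambda_s^\ast .
\]
\item \emph{(Every level.)} For every $\alpha\in(0,1)$,
\[
  \lim_{t\to\infty}-\frac1t\log\inf_W\sup_{Q\in\Hc_1}\bar\gamma_t(\alpha;W,Q)
  =\lim_{t\to\infty}-\frac1t\log\sup_{Q\in\Hc_1}\gamma_t(\alpha;W^\ast,Q)
  =r^\ast .
\]
\item \emph{(Drift costs nothing.)} Fix $\kappa\ge1$. Parts (a) and (b) remain true
if the suprema extend over all laws that drift in some $\kappa$-family contained
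in $\Hc_1$.
\end{enumerate}
\end{theorem}

Because $\bar\gamma_t\le\gamma_t$, either error may be used in either limit of
(b). The next result illustrates how $r^\ast$ is computed. Half-lines with
rational endpoints give the Kolmogorov--Smirnov alternative.

\begin{proposition}[Two samples and a VC class]\label{prp:vc}
Let $\Xc=\mathcal U\times\mathcal U$, and let $\mathcal A$ be a countable class of
Borel subsets of $\mathcal U$ with finite, nonzero VC dimension. For
$\Delta\in(0,1)$ let
\[
  \Hc_0=\{P\otimes P\},\qquad
  \Hc_1=\Big\{P\otimes P':\ \sup_{A\in\mathcal A}|P(A)-P'(A)|\ge\Delta\Big\},
\]
where $P,P'$ range over all laws on $\mathcal U$. Then
$r^\ast=\log\frac1{1-\Delta^2}$.
\end{proposition}

\section{The price of betting}
\label{sec:price}

We now compare test supermartingales with arbitrary tests, that is, measurable
maps $\phi:\Xc^t\to[0,1]$. Put
\[
  \beta_t(\alpha):=\inf\Big\{\sup_{Q\in\Hc_1}\E_Q[1-\phi]\ :\
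  \phi\text{ a test on }\Xc^t,\ \sup_{P\in\Hc_0}\E_P[\phi]\le\alpha\Big\}.
\]
Call a set $\mathcal K$ of laws \emph{detectable} if some test, of some sample
size, has $\inf_{R\in\mathcal K}\E_R[\phi]>\sup_{P\in\Hc_0}\E_P[\phi]$. Exploitable
sets are detectable, by the test $(B+\log L)/(2B)$.

\begin{theorem}[Nothing or everything]\label{thm:dichotomy}
Fix the null $\Hc_0$.
\begin{enumerate}
\item If every detectable set is exploitable, then
$-\frac1t\log\beta_t(\alpha)\to r^\ast$ for every $\Hc_1$ and every
$\alpha\in(0,1)$.
\item Otherwise there is an $\Hc_1$ such that, for every $\alpha\in(0,1)$,
$\beta_t(\alpha)$ decays at least exponentially, while
$\sup_{Q\in\Hc_1}\bar\gamma_t(\alpha;W,Q)\ge1-\alpha$ for every $t$ and every test
supermartingale $W$.
\end{enumerate}
\end{theorem}

\begin{definition}[Randomisation null]
Let $\Xc=\mathcal Z\times\mathcal Y$ and let $\Gamma$ be a Markov kernel from
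$\mathcal Z$ to $\mathcal Y$. The \emph{randomisation null} of $\Gamma$ consists of
all laws $\nu(dz)\Gamma(dy\mid z)$, with $\nu$ an arbitrary law on $\mathcal Z$.
\end{definition}

Examples are simple nulls, two-sample testing with a fair coin as group label,
model-X conditional independence, symmetry about zero, and calibration of binary
forecasts.

\begin{theorem}[Betting is optimal for randomisation nulls]\label{thm:random}
Every randomisation null falls under Theorem~\ref{thm:dichotomy}(a). Hence, for
every alternative, the one test supermartingale $W^\ast$ attains the optimal
worst-case exponent of all fixed-sample tests, at every level.
\end{theorem}

\begin{remark}[The ceiling for a simple null]
Let $\Hc_0=\{P_0\}$. An exploitable set cannot contain $P_0$, so
$r^\ast\le\inf_{Q\in\Hc_1}\KL(P_0\|Q)$, which is the ceiling of \cite{For26a}. By
Theorems~\ref{thm:ceiling} and~\ref{thm:random}, a design that does not know $Q$
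can approach this ceiling if and only if $\Hc_1^r$ is detectable for every $r$
below it. In that case $W^\ast$ attains it.
\end{remark}

Convexity of the null is not enough for Theorem~\ref{thm:random}. For $d\ge2$,
equip $\Xc_d=\mathbb F_2^{2d}$ with a nondegenerate alternating bilinear form
$[\cdot,\cdot]$. A \emph{Lagrangian} is a $d$-dimensional subspace on which the
form vanishes. Let $\Xc$ be the disjoint union of the $\Xc_d$. The null below says
that a string of any given length has min-entropy at least three quarters of that
length.

\begin{proposition}[A convex null at which betting fails]\label{prp:gap}
Let $\Hc_0$ be the convex set of laws with $P(\{x\})\le2^{-3d/2}P(\Xc_d)$ for all
$d$ and all $x\in\Xc_d$. Let $\Hc_1$ consist of the uniform laws on Lagrangians.
\begin{enumerate}
\item For each $Q\in\Hc_1$, some e-variable is at least $2$, $Q$-almost surely.
\item $\beta_t(\alpha)=0$ as soon as $(3/4)^{\lfloor t/2\rfloor}\le\alpha$.
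\item $\sup_{Q\in\Hc_1}\bar\gamma_t(\alpha;W,Q)\ge1-\alpha$ for all $W$, $t$ and
$\alpha$. In particular $r^\ast=0$.
\end{enumerate}
\end{proposition}

\begin{remark}[Null sets are not the cause]
Here $\Xc$ is countable and $\Hc_0$ contains a law $P_\ast$ of full support. Suppose
a nonnegative adapted process is merely a supermartingale under each $\Prob_P$,
$P\in\Hc_0$. Applying this to $(1-\epsilon)P+\epsilon P_\ast$ and letting
$\epsilon\downarrow0$ gives \eqref{eq:tsm} at every history. So (c) also holds for
the almost-sure definition of a test supermartingale.
\end{remark}

\section{Discussion}
\label{sec:discussion}

\begin{remark}[What to optimise]
For a single e-variable, e-power and type-II exponent have different optimisers
\cite{For26b}. For a learner that must work under every law there is no such
conflict. By Corollary~\ref{cor:oracle} one may train for e-power alone, and the
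retraining mixture then recovers the best tilted exponent of the class at every
tilt.
\end{remark}

\begin{remark}[What is not settled]
The remainder in Theorem~\ref{thm:master} is far too large for sample-size
calculations, and we do not claim that the power $t^{4/5}$ is optimal. The mixture
involves of order $t^m$ trained bets. Deciding whether a set is exploitable is a
learning problem, for which we give no general algorithm. Finally, for levels
that decrease exponentially in $t$, \eqref{eq:master} gives an achievable type-II
exponent, but we prove no matching converse in that regime.
\end{remark}

\appendix

\section{Deferred proofs}
\label{app:proofs}

All spaces are standard Borel. Conditional laws are taken regular, and densities
of Markov kernels are taken jointly measurable.

\subsection{The master principle}

\begin{proof}[Proof of Theorem~\ref{thm:master}]
Part (b) follows from (a). Indeed, its hypothesis gives
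$\Lambda_s(L,Q)\ge\min\{r,s\delta\}$ on $\Cc$; take $s=r/\delta$ and apply Markov's
inequality. To prove (a), write
\[
  W:=W^L,\quad \Lambda:=\inf_{Q\in\Cc}\Lambda_s(L,Q)\in[0,sB],\quad
  \theta:=1+3sB+\log\kappa,\quad
  \eta:=\Big(\frac{m^2\log^2t}t\Big)^{1/5}.
\]
Let $\mu$ and $Q_n$ be as in Definition~\ref{def:drift}.

\medskip\noindent\emph{Step 0: parameters and the tilted law.}
Since $|\log W_t|\le tB$, the bound \eqref{eq:master} is trivial when
$\varepsilon_t(s)\ge2sB$, and in particular when $\eta>1/12$. So assume
$\eta\le1/12$, which forces $\log t\ge1$. Put
\[
  K:=\lfloor1/(4\eta)\rfloor\ge3,\qquad k:=\lceil16\,mK\log t\rceil,\qquad
  N:=K^2k .
\]
Then $k\le17mK\log t$ and $\eta\le1/(4K)$, so
\begin{equation}\label{eq:params}
  \frac1K\le6\eta,\qquad
  K\le k\le Nk\le289K^4\eta^5t\le\frac tK .
\end{equation}
Regard $\Prob$ as a law on $\Xc^t$, and let $\M$ be the law with
$d\M/d\Prob\propto W_t^{-s}$. With $D:=\KL(\M\|\Prob)$,
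\begin{equation}\label{eq:gibbs}
  -\log\E_\Prob[W_t^{-s}]=D+s\,\E_\M[\log W_t],\qquad D\le2sBt .
\end{equation}

From now on $(X_1,\dots,X_t)\sim\M$. Split $\{1,\dots,t\}$ into $K$ consecutive
blocks, each of size at most $\lceil t/K\rceil$. Let $\sigma$ be an independent
uniform permutation of $\{1,\dots,t\}$, let $J_i$ be the number of the block
containing $\sigma(i)$, and put
\[
  Y_i:=(J_i,X_{\sigma(i)}).
\]
The sequence $Y_1,\dots,Y_t$ is exchangeable. For $0\le p\le t/2$ write the
conditional law of $Y_{p+1}$ given $Y_{\le p}$ as
\[
  \rho_p=\sum_{j=1}^K\pi_j\,\delta_j\otimes R_j ,
\]
suppressing $p$ on the right. Given $X$ and $\sigma(1),\dots,\sigma(p)$, the index
$\sigma(p+1)$ is uniform on the remaining $t-p$ times. Hence
\begin{equation}\label{eq:pibar}
  \pi_j\le\bar\pi:=\frac{\lceil t/K\rceil}{t-p},\qquad
  1\le K\bar\pi\le1+\frac{K+p}{t-p}\le4 .
\end{equation}

\medskip\noindent\emph{Step 1: the entropy paid in the blocks.}
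We claim that for each $p\le t/2$ there are $Y_{\le p}$-measurable laws
$\bar Q_j\in\Cc$ such that
\begin{equation}\label{eq:entropy}
  (t-p)\,H_p\le D+p\log\kappa,\qquad\text{where }
  H_p:=\E\sum_j\pi_j\KL(R_j\|\bar Q_j).
\end{equation}
Fix the value of $S=(\sigma(1),\dots,\sigma(p))$. Let $\Prob^S$ be obtained from
$\Prob$ by replacing the kernel $Q_n$ with $\mu$ at the times $n\in S$. Then
$\Prob\le\kappa^p\Prob^S$, so $\KL(\M\|\Prob^S)\le D+p\log\kappa$. Under $\Prob^S$
one may draw $X_S\sim\mu^{\otimes p}$ first, and then the other coordinates in
time order from their kernels $Q_n$. The chain rule in this order gives
\[
  D+p\log\kappa\ \ge\ \sum_{n\notin S}
  \E_\M\,\KL\big(\M(X_n\in\cdot\mid X_S,X_{<n})\,\big\|\,Q_n(\cdot\mid X_{<n})\big).
\]
Now average over $S$. Put $\nu:=\sigma(p+1)$, and let $\mathcal G$ be generated by
$(S,\nu,X_S,X_{<\nu})$. As $\sigma$ is independent of $X$, the averaged right-hand
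side equals
\[
  (t-p)\,\E\,\KL\big(\operatorname{Law}(X_\nu\mid\mathcal G)\,\big\|\,
  Q_\nu(\cdot\mid X_{<\nu})\big).
\]
The pair $(Y_{\le p},J_{p+1})$ is $\mathcal G$-measurable. Average both arguments
of $\KL$ conditionally on this pair; by joint convexity the expectation can only
decrease. On $\{J_{p+1}=j\}$ the first argument becomes $R_j$. The second becomes
a mixture $\bar Q_j$ of members of $\Cc$, which lies in $\Cc$. This proves
\eqref{eq:entropy}. In particular, almost surely $R_j\ll\mu$ whenever $\pi_j>0$.

\medskip\noindent\emph{Step 2: conditioning makes a subsample nearly independent.}
Let $\lambda$ be the product of the uniform law on $\{1,\dots,K\}$ with $\mu$, and
put $d_p:=\E\,\KL(\rho_p\|\lambda)$. For $p\le t/2$, the bounds
\eqref{eq:gibbs}--\eqref{eq:entropy} and $\bar Q_j\le\kappa\mu$ give
\[
  0\le d_p\le\log4+H_p+\log\kappa\le\log4+4sB+2\log\kappa\le2\theta .
\]
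For $p\le q\le t/2$, the pairs $(Y_{\le p},Y_{q+1})$ and $(Y_{\le p},Y_{p+1})$ have
the same law. Therefore
\[
  d_q-d_p=\E\Big[\log\frac{d\rho_q}{d\lambda}(Y_{q+1})
  -\log\frac{d\rho_p}{d\lambda}(Y_{q+1})\Big]=\E\,\KL(\rho_q\|\rho_p)\ge0 .
\]
Since $Nk\le t/2$, some $p\in\{0,k,\dots,(N-1)k\}$ has
$d_{p+k}-d_p\le2\theta/N$. Fix this $p$ for the rest of the proof. By the chain
rule,
\[
  \E\,\KL\big(\operatorname{Law}(Y_{p+1},\dots,Y_{p+k+1}\mid Y_{\le p})\,\big\|\,
  \rho_p^{\otimes(k+1)}\big)
  =\sum_{i=0}^k(d_{p+i}-d_p)\le\frac{2\theta k}N=\frac{2\theta}{K^2}.
\]
By Pinsker's and Jensen's inequalities, the expected total variation distance
between these two conditional laws is at most $\sqrt\theta/K$. We call the second
one the \emph{ideal} law. From \eqref{eq:params} and \eqref{eq:pibar} we also have
\begin{equation}\label{eq:small}
  p+k\le t/K,\qquad K\bar\pi-1\le2/K .
\end{equation}

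\medskip\noindent\emph{Step 3: a good schedule.}
Define the following functions of $Y_{\le p}$:
\[
  a_j:=\pi_j\frac{dR_j}{d\mu},\quad A_j:=\sum_{i<j}a_i,\quad
  G_j:=\{x:a_j(x)\le A_j(x)\},\quad w_j:=\int_{G_j}a_j\,d\mu ,
\]
with $a_j:=0$ if $\pi_j=0$. Put $T_j:=R_j(\cdot\mid G_j)$ if $w_j>0$, and
$T_j:=\bar Q_j$ otherwise. The total uncovered mass is
\[
  u:=1-\sum_jw_j=\sum_j\int_{G_j^c}a_j\,d\mu .
\]

For each $j$, scan $Y_{p+1},\dots,Y_{p+k}$. Using independent randomness, keep a
point $(i,x)$ with probability $\mathbf 1\{i<j,\ x\in G_j\}\,a_j(x)/A_j(x)$, where
$0/0:=0$. If at least $m$ points are kept and $c_L(T_j)>0$, let $I^{(j)}$ list the
times of the first $m$ kept points. Otherwise let $I^{(j)}=\emptyset$. Put
$f_j:=\log L(X_{I^{(j)}};\cdot)$. The function $f_j$ is determined by
$Y_{\le p+k}$ and the auxiliary randomness, and $|f_j|\le B$.

All times in $I^{(j)}$ precede block $j$, so using $I^{(j)}$ throughout block $j$
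is a schedule up to time $t$. We chose it with hindsight, which is harmless
because $W_t$ averages over all schedules. It changes at most $K-1$ times. Since
$\prod_{n=2}^t(1-1/n)=1/t$ and $(n-1)^m+1\le t^m$, its probability in
Definition~\ref{def:mixture} is at least $t^{-K(m+1)}\ge e^{-k}$. Hence
\[
  \log W_t\ \ge\ \sum_{i=1}^tf_{J_i}(X_{\sigma(i)})-k .
\]
By exchangeability, the $t':=t-p-k$ terms with $i>p+k$ all have the same
expectation. Let $g$ be the expectation of the term $i=p+k+1$ when the conditional
law of $Y_{p+1},\dots,Y_{p+k+1}$ is replaced by the ideal one. By Step~2 and
\eqref{eq:small},
\begin{equation}\label{eq:wealth}
  \E_\M[\log W_t]\ \ge\ t'g-\frac tK\big(2B\sqrt\theta+B+1\big).
\end{equation}

\medskip\noindent\emph{Step 4: the payoff under the ideal law.}
Condition on $Y_{\le p}$. Under the ideal law the scanned points are independent,
and each is kept for block $j$ with its value in $dx$ with probability
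$a_j(x)\mathbf 1_{G_j}(x)\,\mu(dx)=w_jT_j(dx)$. Thus at least $m$ points are kept
except with probability $\chi_j:=\Pr(\mathrm{Bin}(k,w_j)<m)$, and in that case the
first $m$ are i.i.d.\ from $T_j$. So $\int f_j\,dT_j$ has mean
$(1-\chi_j)c_L(T_j)_+$. The test point is independent of the $f_j$, and on the
uncovered mass the payoff is at least $-B$. Hence
\[
  g\ \ge\ \E\Big[\sum_jw_jc_L(T_j)_+-B\sum_jw_j\chi_j-Bu\Big].
\]
If $w_j\ge\bar\pi/2$, then $kw_j\ge8m\log t\ge2m$, and the binomial Chernoff bound
gives $\chi_j\le1/t\le1/K$. Otherwise $w_j\le\bar\pi-w_j$. Since every
$\bar\pi-w_j$ is nonnegative, \eqref{eq:small} yields
\[
  \sum_jw_j\chi_j\le\frac1K+\sum_j(\bar\pi-w_j)=\frac1K+K\bar\pi-1+u\le\frac3K+u .
\]
Therefore
\begin{equation}\label{eq:payoff}
  g\ \ge\ \E\Big[\sum_jw_jc_L(T_j)_+-2Bu\Big]-\frac{3B}K .
\end{equation}

\medskip\noindent\emph{Step 5: the uncovered mass pays for itself.}
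For $\pi_j>0$, split the integral defining $\KL(R_j\|\bar Q_j)$ over $G_j$ and its
complement. With $y:=w_j/\pi_j$, the first part is $y\KL(T_j\|\bar Q_j)+y\log y$,
and $y\log y\ge y-1$. In the second part,
$dR_j/d\bar Q_j\ge a_j/(\kappa\bar\pi)$. Summing over $j$,
\[
  \sum_j\pi_j\KL(R_j\|\bar Q_j)\ \ge\ \sum_jw_j\KL(T_j\|\bar Q_j)-u
  +\sum_j\int_{G_j^c}a_j\log\frac{a_j}{\kappa\bar\pi}\,d\mu .
\]
Because $\bar Q_j\in\Cc$,
\[
  \sum_jw_j\big(\KL(T_j\|\bar Q_j)+s\,c_L(T_j)_+\big)\ \ge\ (1-u)\Lambda\ \ge\
  \Lambda-sBu .
\]
Combine these two displays with \eqref{eq:payoff}. The terms in $u$ add up to
$-(1+3sB)u$, and we absorb them into the integrals. With $v:=e^\theta\bar\pi$ this
gives
\[
  H_p+sg\ \ge\ \Lambda-\frac{3sB}K
  -\E\int\sum_{j:\,a_j(x)>A_j(x)}a_j(x)\log\frac v{a_j(x)}\ \mu(dx).
\]

Fix $x$. Terms with $a_j>v$ are negative and may be dropped from the sum. Let
$j_1<\dots<j_n$ be the remaining indices and put $\Sigma_i:=a_{j_1}+\dots+a_{j_i}$.
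Since $a_{j_i}>A_{j_i}\ge\Sigma_{i-1}$, we have $\Sigma_i\ge2\Sigma_{i-1}$ and
$\Sigma_n\le2v$. Hence $a_{j_i}\le2^{1+i-n}v$. Using $a\log(v/a)\le\sqrt{av}$, the
sum is at most $\sqrt2\,v\sum_{l\ge0}2^{-l/2}\le5v$. Finally $v\le4e^\theta/K$ by
\eqref{eq:pibar}, so
\begin{equation}\label{eq:cover}
  H_p+sg\ \ge\ \Lambda-\frac{3sB+20e^\theta}K .
\end{equation}

\medskip\noindent\emph{Step 6: conclusion.}
By \eqref{eq:entropy} and \eqref{eq:small}, we have $D\ge t'H_p-(t/K)\log\kappa$
and $t'\Lambda\ge t\Lambda-(t/K)sB$. Together with \eqref{eq:gibbs},
\eqref{eq:wealth} and \eqref{eq:cover}, this gives
\[
  -\log\E_\Prob[W_t^{-s}]\ \ge\ t\Lambda
  -\frac tK\big(20e^\theta+5sB+\log\kappa+2sB\sqrt\theta+s\big).
\]
Here $5sB+\log\kappa\le2\theta\le e^\theta$ and
$2sB\sqrt\theta\le\theta^{3/2}\le e^\theta$. The loss per observation is thus at
most $6\eta(22e^\theta+s)$. Since $e^\theta=e\,\kappa e^{3sB}$ and $132e<360$, this
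is at most $\varepsilon_t(s)$.
\end{proof}

\subsection{Extraction and the oracle exponent}

\begin{proof}[Proof of Lemma~\ref{lem:extract}]
For $\vartheta\in(0,1)$ put
$U_n:=1-\vartheta+\vartheta\min\{W_{n\wedge\tau_\alpha},1/\alpha\}$. Stopping,
capping and mixing with a constant all preserve \eqref{eq:tsm}. Moreover $U_0=1$
and $1-\vartheta\le U_n\le1/\alpha$. Hence
\[
  L(x_1,\dots,x_t;x):=\frac1t\sum_{n\le t}\frac{U_n(x_{<n},x)}{U_{n-1}(x_{<n})}
\]
is a learner. By concavity of the logarithm and telescoping,
$t\,c_L(R)\ge\E_R[\log U_t]$ for every $R$.

For (a) take $\vartheta=\frac{p-\alpha}{1-\alpha}$. Then $U_t=p/\alpha$ on
$\{\tau_\alpha\le t\}$, and $U_t\ge\frac{1-p}{1-\alpha}$ always.

For (b) take $\vartheta=\frac12$. Then $U_t\ge\frac12\min\{W_t,1/\alpha\}$, so
$\E_Q[U_t^{-s}]\le2^s(\E_Q[W_t^{-s}]+\alpha^s)$. The Donsker--Varadhan formula on
$\Xc^t$ gives $t\KL(R\|Q)+s\,\E_R[\log U_t]\ge-\log\E_Q[U_t^{-s}]$, and the claim
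follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:oracle}]
Assume (i), and let $L_i$ be the learner for $\epsilon=1/i$. By \eqref{eq:fixed},
$\Lambda_s(L_i,Q)\ge\lambda_s(Q)-s/i$ for all $Q$. By Theorem~\ref{thm:master},
the mixture of Remark~\ref{rem:countable} satisfies (ii).

Assume (ii) and fix $s>0$. Apply Lemma~\ref{lem:extract}(b) with
$\alpha=e^{-tB_0}$ and $Q=R$. Since $\lambda_s(R)\le sB_0$, we have
$\alpha^s\le e^{-t\lambda_s(R)}$. So the resulting learner has
$s\,c_L(R)\ge\lambda_s(R)-o(1)$ as $t\to\infty$, uniformly in $R$. Hoeffding's
lemma gives $\lambda_s(R)\ge s\sup_{E\in\mathcal E}\E_R[\log E]-s^2B_0^2/2$. Choose
first $s$ small and then $t$ large to obtain (i).
\end{proof}

\subsection{The composite ceiling}

\begin{proof}[Proof of Lemma~\ref{lem:uniform}]
Put $\delta:=(r'-r)/2$, $Z:=\log\frac{dR}{dQ}$ and $Z_-:=(-Z)_+$. Since
$y|\log y|\le1$ and $y\log^2y\le1$ on $[0,1]$, we have $\E_R[Z_+]\le r+1$ and
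$\E_R[Z_-^2]\le1$. For $t=t_i$, a change of measure gives
\[
  \E_R[\psi_i]\le e^{t(r+\delta)}e^{-tr'}
  +\Prob_R\Big(\sum_{n\le t}Z(X_n)>t(r+\delta)\Big).
\]
The first term is $e^{-t\delta}$. The variable $\min\{Z,t\}$ has mean at most $r$.
By a union bound and Chebyshev's inequality, the second term is at most
\[
  t\,R(Z>t)+\frac{\E_R[\min\{Z,t\}^2]}{t\delta^2}
  \le\frac1{t\delta^2}+(1+\delta^{-2})\,\E_R\big[\min\{Z_+^2/t,\,t\}\big].
\]
For $z\ge0$, two geometric series give $\sum_i\min\{z^2/t_i,t_i\}\le4z$. Summing
over $i$ proves the lemma with
$M=\delta^{-1}+2\delta^{-2}+4(1+\delta^{-2})(r+1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ceiling}]
\emph{Step 1: $r^\ast=\sup_s\Lambda_s^\ast$.}
If $r>0$ and $c_L\ge\delta>0$ on $\Hc_1^r$, then $\Lambda_{r/\delta}(L,Q)\ge r$ for
all $Q\in\Hc_1$. Conversely, if $b:=\inf_{Q\in\Hc_1}\Lambda_s(L,Q)>r\ge0$, then
$c_L\ge(b-r)/s>0$ on $\Hc_1^r$.

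\medskip\noindent\emph{Step 2: achievability.}
For each learner, $s\mapsto\inf_{Q\in\Hc_1}\Lambda_s(L,Q)$ is Lipschitz, so the
region strictly below its graph is open. By the Lindel\"of property, countably
many learners $L_i$ have the same pointwise supremum $\Lambda_s^\ast$. Let $W^\ast$
be their mixture from Remark~\ref{rem:countable}. The remainder in
Theorem~\ref{thm:master} does not depend on $Q$, so
\[
  \liminf_{t\to\infty}-\frac1t\log\sup_{Q\in\Hc_1}\E_Q[(W^\ast_t)^{-s}]
  \ge\Lambda_s^\ast\qquad(s>0).
\]
By Markov's inequality and Step~1, the corresponding lower limit for
$\gamma_t(\alpha;W^\ast,Q)$ is at least $r^\ast$.

\medskip\noindent\emph{Step 3: the converse in (a).}
Suppose $\sup_{Q\in\Hc_1}\E_Q[W_t^{-s}]\le e^{-tb}$ with $0<b<\infty$.
Lemma~\ref{lem:extract}(b) with $\alpha=e^{-tb/s}$ gives
$b\le\Lambda_s^\ast+(1+s)\log2/t$.

\medskip\noindent\emph{Step 4: the converse in (b).}
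Suppose that the upper limit of
$-\frac1t\log\inf_W\sup_Q\bar\gamma_t(\alpha;W,Q)$ exceeds $r'$, where
$r'>r\ge0$. Choose horizons with $t_{i+1}\ge2t_i$ and test supermartingales
$W^{(i)}$ such that $\bar\gamma_{t_i}(\alpha;W^{(i)},Q)\le e^{-t_ir'}$ for all
$Q\in\Hc_1$. Fix $p\in(\alpha,1)$, and take $N$ with $1-M(r,r')/N\ge p$. By
Lemma~\ref{lem:uniform}, the powers $p_i(R):=1-\bar\gamma_{t_i}(\alpha;W^{(i)},R)$
satisfy $\frac1N\sum_{i\le N}p_i(R)\ge p$ for every $R\in\Hc_1^r$.

Let $L^{(i)}$ be the learner that Lemma~\ref{lem:extract}(a) extracts from
$W^{(i)}$ at horizon $t_i$. Put $T:=\sum_{i\le N}t_i$ and
$L:=\sum_{i\le N}(t_i/T)L^{(i)}$. By concavity,
\[
  T\,c_L(R)\ge\sum_{i\le N}F_p(p_i(R))\ge N F_p(p)>0\qquad(R\in\Hc_1^r).
\]
So $\Hc_1^r$ is exploitable, and $r\le r^\ast$.

\medskip\noindent\emph{Step 5: part (c).}
The remainder in Theorem~\ref{thm:master} depends on $\Cc$ only through $\kappa$,
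so Step~2 applies to the enlarged suprema. These still include every $\Prob_Q$
with $Q\in\Hc_1$, so Steps~3 and~4 apply as well.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prp:vc}]
\emph{Upper bound.} As the VC dimension is nonzero and $\Hc_1$ is nonempty, some
$A\in\mathcal A$ separates two points. Let $P$, $P'$ and $P_0$ be supported on
these points, with masses $\frac{1+\Delta}2$, $\frac{1-\Delta}2$ and $\frac12$ on
$A$. Then $\KL(P_0\otimes P_0\|P\otimes P')=\log\frac1{1-\Delta^2}$. An exploitable
set contains no null law, so $r^\ast$ is at most this value.

\emph{Lower bound.} Let $r<\log\frac1{1-\Delta^2}$, and write $\kl$ for binary
relative entropy. By the Jensen and Cauchy--Schwarz inequalities,
\[
  \kl(a\|p)+\kl(a\|p')\ge-2\log\big(\sqrt{pp'}+\sqrt{(1-p)(1-p')}\big)
  \ge\log\frac1{1-(p-p')^2}.
\]
By lower semicontinuity on the compact set $[0,1]^4$, there is $\delta\in(0,1)$
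such that $|p-p'|\ge\Delta-\delta$ and $\kl(a\|p)+\kl(a'\|p')\le r$ together force
$|a-a'|\ge\delta$. If $R$ has marginals $R_1,R_2$, then for every $A$,
\[
  \KL(R\|P\otimes P')\ge\kl(R_1(A)\|P(A))+\kl(R_2(A)\|P'(A)).
\]
Hence $\sup_{A\in\mathcal A}|R_1(A)-R_2(A)|\ge\delta$ for all $R\in\Hc_1^r$.

Enumerate the functions $h(x,x')=\pm(\mathbf 1_A(x)-\mathbf 1_A(x'))$. Given $m$
training pairs, let $\hat h$ be the first whose empirical mean is within $1/m$ of
the supremum. By the VC inequality, for $m$ large we have
$\E_R[\int\hat h\,dR]\ge\delta/2$ for all $R\in\Hc_1^r$. Each $h$ has mean zero
under $\Hc_0$, so $L:=1+\frac\delta4\hat h$ is a learner. Since
$\log(1+y)\ge y-y^2$ for $y\ge-\frac12$, its e-power on $\Hc_1^r$ is at least
$\delta^2/16$.
\end{proof}

\subsection{The price of betting}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
(a) The indicator of $\{W^\ast_t>1/\alpha\}$ is a test of level $\alpha$, so the
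lower limit of $-\frac1t\log\beta_t(\alpha)$ is at least $r^\ast$. Suppose that the
upper limit exceeds $r'$, where $r'>r\ge0$. Choose tests $\phi_i$ of level
$\alpha$, with sample sizes $t_{i+1}\ge2t_i$ and worst-case type-II errors at most
$e^{-t_ir'}$. The average of the first $N$ of them is a test of level $\alpha$. By
Lemma~\ref{lem:uniform}, its power on $\Hc_1^r$ is at least $1-M/N$, which exceeds
$\alpha$ for large $N$. So $\Hc_1^r$ is detectable, hence exploitable, and
$r\le r^\ast$.

(b) Let $\Hc_1$ be detectable and not exploitable. Average the detecting test over
disjoint batches, and reject when the average exceeds the midpoint between its
size and its worst-case power. By Hoeffding's inequality both errors decay
exponentially, uniformly over the two hypotheses. If some $W$ had
$\inf_{Q\in\Hc_1}\Prob_Q(\tau_\alpha\le t)>\alpha$, then
Lemma~\ref{lem:extract}(a) would make $\Hc_1$ exploitable.
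\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
We use Yao's hybrid argument, in the form known from learning by refutation
\cite{Vad17,KL18}. Let $\phi:\Xc^n\to[0,1]$ detect $\mathcal K$, with gap
$\delta\in(0,1]$ between its worst-case power and its size. Write
$x_i=(z_i,y_i)$. For $0\le i\le n$, let $\phi_i$ be $\phi$ with each $y_j$, $j>i$,
integrated against $\Gamma(\cdot\mid z_j)$. Put
\[
  h(x_1,\dots,x_n;x):=\frac1n\sum_{i=1}^n
  (\phi_i-\phi_{i-1})(x_1,\dots,x_{i-1},x,x_{i+1},\dots,x_n).
\]
Then $|h|\le1$. Since $\phi_{i-1}$ is $\phi_i$ with $y_i$ integrated out,
$h(x_1,\dots,x_n;\cdot)$ has mean zero under every null law. For
$R\in\mathcal K$, let $R^0$ be the null law with the same $\mathcal Z$-marginal.
Telescoping gives
\[
  \E_R[h]=\frac{\E_R[\phi]-\E_{R^0}[\phi]}n\ge\frac\delta n .
\]
With $\vartheta:=\delta/(2n)$, the learner $L:=1+\vartheta h$ therefore has
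$c_L(R)\ge\vartheta\delta/n-\vartheta^2=\vartheta^2$ on $\mathcal K$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prp:gap}]
(a) A Lagrangian $V\subset\Xc_d$ has $2^d$ elements, so $P(V)\le2^{-d/2}$ for all
$P\in\Hc_0$. Take $E=2^{d/2}\mathbf 1_V$.

(b) We use Lindsey's bound, as in \cite{CG88}. The matrix with entries
$(-1)^{[x,x']}$, $x,x'\in\Xc_d$, has orthogonal rows of norm $2^d$. If $X,X'$ are
i.i.d.\ from a law $P_d$ on $\Xc_d$ whose point masses are at most $2^{-3d/2}$, then
\[
  \E(-1)^{[X,X']}\le2^d\sum_xP_d(\{x\})^2\le2^{-d/2}\le\tfrac12 .
\]
Call a pair of observations \emph{orthogonal} if both lie in the same $\Xc_d$ and
the form vanishes on them. This has probability at most $3/4$ under every null
law, and probability one under every alternative. Reject if all of
$\lfloor t/2\rfloor$ disjoint pairs are orthogonal.

(c) Fix $t$ and $d\ge2t$. Draw a Lagrangian $V\subset\Xc_d$ uniformly, and then
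observations uniformly from $V$. Let $S$ be the span of the first $n<t$
observations. Given these, $V$ is uniform among the Lagrangians containing $S$.

The Lagrangians containing a subspace $S'$ on which the form vanishes correspond
to the Lagrangians of $S'^{\perp}/S'$. Their number therefore depends only on
$\dim S'$. Apply this to the span of $S$ and $x$, for $x\in S^\perp\setminus S$. It
follows that the conditional law of the next observation is supported on
$S^\perp$, is constant on $S^\perp\setminus S$, and has mass $2^{-d}$ at each point
of $S$. It is thus within $2^{t-d}$, in total variation, of the uniform law on
$S^\perp$. That law belongs to $\Hc_0$, because
$|S^\perp|\ge2^{2d-t}\ge2^{3d/2}$.

Coupling step by step, the law of the first $t$ observations is within
$t\,2^{t-d}$ of a process whose conditional laws all lie in $\Hc_0$. By Ville's
inequality, the average over $V$ of the probability of $\{\tau_\alpha\le t\}$ is at
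most $\alpha+t\,2^{t-d}$. Letting $d\to\infty$ proves the bound, and $r^\ast=0$
follows from Theorem~\ref{thm:ceiling}(b).
\end{proof}

\section{Results quoted from the literature}
\label{app:quoted}

\begin{theorem}[Ville's inequality; \cite{Vil39}]
A nonnegative supermartingale started at $1$ ever reaches $1/\alpha$ with
probability at most $\alpha$.
\end{theorem}

\noindent This gives type-I validity and is used in Proposition~\ref{prp:gap}(c).

\begin{theorem}[Relative entropy; \cite{PW25}]
For laws on standard Borel spaces the following hold.
\begin{enumerate}
\item \emph{(Donsker--Varadhan.)} For bounded measurable $f$,
$-\log\int e^{-f}dQ=\min_R\{\KL(R\|Q)+\int f\,dR\}$, attained at
$dR\propto e^{-f}dQ$.
\item \emph{(Chain rule.)}
$\KL(R_{XY}\|Q_{XY})=\KL(R_X\|Q_X)+\int\KL(R_{Y|X}\|Q_{Y|X})\,dR_X$.
\item \emph{(Monotonicity.)} $\KL$ does not increase when the same Markov kernel
is applied to both arguments, and it is jointly convex under arbitrary mixtures.
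\item \emph{(Pinsker.)} $\sup_A|R(A)-Q(A)|\le\sqrt{\KL(R\|Q)/2}$.
\end{enumerate}
\end{theorem}

\noindent These are used throughout the proof of Theorem~\ref{thm:master}.

\begin{theorem}[Concentration; \cite{BLM13}]\leavevmode
\begin{enumerate}
\item \emph{(Hoeffding.)} If $|Y|\le B$, then
$\log\E[e^{-sY}]\le-s\,\E[Y]+s^2B^2/2$ for all real $s$. The mean of $n$
independent copies deviates from $\E[Y]$ by at least $x$ with probability at most
$2e^{-nx^2/(2B^2)}$.
\item \emph{(Chernoff.)} $\Pr(\mathrm{Bin}(k,w)\le kw/2)\le e^{-kw/8}$.
\item \emph{(VC inequality.)} There is an absolute constant $C$ such that, for a
countable class $\mathcal A$ of VC dimension $v$ and the empirical law $\hat P_m$ of
$m$ i.i.d.\ draws from any $P$,
$\E\sup_{A\in\mathcal A}|\hat P_m(A)-P(A)|\le C\sqrt{v/m}$.
\end{enumerate}
\end{theorem}

\noindent Part (a) is used in Corollary~\ref{cor:oracle} and
Theorem~\ref{thm:dichotomy}, part (b) in Step~4 of the proof of
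Theorem~\ref{thm:master}, and part (c) in Proposition~\ref{prp:vc}.

\end{document}
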